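# Three Orders Suffice: The Exact Tensor Order of Universal G-RepsNets for Compact Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

G-RepsNets (Basu, Lohit and Brand, 2024) are defined for every matrix group. They mix channels, form Kronecker products, and obtain scalars by applying an invariant function to one tensor at a time. Their universality was argued for full orthogonal groups and regular representations, using first-order tensors only. We ask what tensor order the other groups need when the invariant function is chosen as well as possible. For every matrix group, we show that order three recovers all polynomial invariants of any number of vectors. For every compact matrix group, we determine whether the least universal order is one, two or three. The main step classifies the compact groups for which a linear map that moves each vector within its own orbit must come from a single group element. Up to finite extensions, they are products of three families: full orthogonal groups, $O(2)$ acting with distinct frequencies, and $O(3)$ acting on spherical harmonics of one degree $\ell\ge3$. Degree two is a true exception. As an application, channel-wise invariants of spherical features are complete on every input that is not purely quadrupolar.

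## 1. Introduction

Many equivariant networks avoid pairwise couplings between channels. They mix channels linearly and then compute invariants of each channel alone. For $O(d)$ nothing is lost, because the norms of $X_i$, $X_j$ and $X_i+X_j$ determine $\langle X_i,X_j\rangle$. The universality proof of Basu et al. (2024) rests on this identity.

Their architecture accepts any matrix group $G$, any invariant function $\mathrm{inv}(\cdot)$ in place of the norm, and tensors of any order. This freedom matters. With the Euclidean norm, every scalar in the network is $O(d)$-invariant, whichever group was intended. For $SO(3)$, no choice of $\mathrm{inv}$ on vectors and matrices distinguishes an input $X$ from its mirror image $-X$. We therefore ask: *given $G$, what is the least tensor order at which some choice of $\mathrm{inv}$ makes the architecture universal?*

Write $\kappa(G)$ for this order, with vector inputs and scalar outputs. Our results are as follows.

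1. For every matrix group, in every dimension, order three approximates everything that invariant polynomials approximate. In particular, $\kappa(G)\le3$ for compact $G$.
2. We list all compact groups with $\kappa(G)=1$, without assuming connectedness or irreducibility. The list includes an analogue of Witt's extension theorem for spherical harmonics on $S^2$ of every degree except two.
3. We show that order two can miss only a global sign, and we say exactly when it does. For example, $\kappa(SO(d))$ is two for even $d$ and three for odd $d\ge3$.
4. We prove that channel-wise invariants of $O(3)$ features separate an input from all inequivalent ones, unless the input has only degree-two components.

## 2. Related Works

**Representation-based networks.** Vector neurons (Deng et al., 2021), universal scalars (Villar et al., 2021) and G-RepsNets combine vectors with invariant coefficients. Villar et al. handle $SO(d)$ by adding determinants, which are invariants of $d$ vectors at once. We use the standard passage from separation to approximation; see Dym and Gortler (2025).

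**Tensor order.** For permutation groups of degree $d$, Maron et al. (2019) show that order $d(d-1)/2$ suffices and that order $(d-2)/2$ can be necessary. The universality proof of Dym and Maron (2021) for tensor field networks uses orders that grow with the degree of the target. Those models fix the nonlinearity. Here it may depend on $G$, and the restriction is that it reads one tensor.

**Polarization.** Weyl (1946) showed that the invariants of $d$ vectors in dimension $d$ generate all vector invariants by polarization. A first-order network sees only polarizations of the invariants of *one* vector. These separate orbits for $O(d)$ and for finite groups (Losik, Michor and Popov, 2006; Draisma, Kemper and Wehlau, 2008). For tori, and for $SL_2$-modules with no simple two-dimensional summand, they determine the joint invariants up to finitely many possibilities (Losik et al., 2006; Kraft and Wallach, 2010).

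The closest classification is that of Schwarz (2007), who determines when polarizations *generate* the invariants of a simple complex group. Our reduction to stabilizers of rank one parallels his use of slices. Separation has a different answer. His Proposition 3.4 and Corollary 3.5 show that generation fails throughout our families (b) and (c), where we prove separation.

**Local-global properties.** Goldberg (1980) asked which linear groups over finite fields satisfy a Witt-type extension theorem. Barra and Gluesing-Luerssen (2015) studied the question over finite rings, and we borrow their terminology. Theorem 2 answers its counterpart for compact real groups. We know of no earlier classification in this setting.

## 3. Group and Representation Theory

Let $V=\mathbb R^d$, $G\le GL(V)$ and $T_j=V^{\otimes j}$. We view an input $(X_1,\dots,X_n)$ as a linear map $X:\mathbb R^n\to V$. The linear combinations of $j$-fold products of the inputs are the tensors $X^{\otimes j}A$ with $A\in(\mathbb R^n)^{\otimes j}$.

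A compact group is always taken inside $O(V)$. We use two standard facts about its representations: invariant polynomials separate orbits, and they approximate continuous invariants uniformly on compact sets.

A **local $G$-map** is a linear map $\phi:W\to V$, defined on a subspace $W$, with $\phi(w)\in Gw$ for every $w\in W$. It is **global** if it is the restriction of one element of $G$. The group has the **local-global property** if every local map is global. For $O(d)$, this is the familiar fact that isometries between subspaces extend.

Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$ on $S^2$. A **basic group** is the image of one of the following representations:

- **(a)** $O(m)$ on $\mathbb R^m$, with $m\ge2$;
- **(b)** $O(2)$ on the span of the functions $\cos k_i\theta,\ \sin k_i\theta$, for integers $0<k_1<\dots<k_p$ with $p\ge2$;
- **(c)** $O(3)$ on $\mathcal H_\ell$, with $\ell\ge3$.

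## 4. Tensor Order of the G-RepsNet Architecture

### 4.1 Networks of Order $k$

Fix continuous invariant functions $\mathrm{inv}_j:T_j\to\mathbb R$ for $1\le j\le k$. A **network of order $k$** starts from the $X_i$ and performs finitely many operations of these kinds:

- linear combinations of features of the same order;
- Kronecker products of two features whose orders sum to at most $k$;
- conversion of a tensor $Z\in T_j$ to the scalar $\mathrm{inv}_j(Z)$;
- MLPs on scalars;
- mixing with a scalar $y$, by $Z\mapsto yZ$ or $Z\mapsto yZ/\mathrm{inv}_j(Z)$, the latter read as zero if the denominator vanishes.

This is the architecture of Basu et al. (2024, §4) for non-regular representations. We allow the factors of a product to be different channels.

Order $k$ is **universal** for $G$ if, for some choice of the $\mathrm{inv}_j$ depending only on $G$, these networks approximate every continuous invariant $V^n\to\mathbb R$ uniformly on compact sets, for every $n$. The least such $k\ge1$ is $\kappa(G)$.

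Write $X\approx_kY$ if
$$p(X^{\otimes j}A)=p(Y^{\otimes j}A)\qquad\text{for all } j\le k,\quad A\in(\mathbb R^n)^{\otimes j},\quad p\in\mathbb R[T_j]^G .$$
For compact groups, this relation describes exactly what networks of any depth can see.

**Lemma 1.** *For every $G$, there are positive smooth invariants $\mathrm{inv}_j$ with which networks of order $k$ approximate every continuous function that is constant on $\approx_k$-classes. If $G$ is compact, scalar outputs are constant on these classes for every choice of the $\mathrm{inv}_j$. Hence, for compact $G$, we have $\kappa(G)\le k$ if and only if the $\approx_k$-classes are orbits for all $n$.*

The proof is in Appendix A.

### 4.2 Properties

**Order three.** The upper bound needs no hypothesis on the group.

**Theorem 1.** *Let $G\le GL(V)$ be any subgroup. If $X\approx_3Y$, then $f(X)=f(Y)$ for every $f\in\mathbb R[V^n]^G$. Thus networks of order three approximate every function that invariant polynomials approximate, and $\kappa(G)\le3$ when $G$ is compact.*

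The proof, in Appendix B, recovers odd powers of a spanning set of invariants.

**Order one.** The next theorem is our main result.

**Theorem 2.** *For a compact group $G\le O(V)$, the following are equivalent.*

1. *$\kappa(G)=1$.*
2. *$G$ has the local-global property.*
3. *There are an orthogonal decomposition $V=V_0\oplus V_1\oplus\dots\oplus V_s$, with $s\ge0$, and basic groups $G_i\le O(V_i)$, such that $\{I_{V_0}\}\times G_1\times\dots\times G_s$ is a subgroup of finite index in $G$.*

To see why degree two is missing, consider the linear map between harmonic quadratics given by
$$xz\mapsto xy,\qquad yz\mapsto \tfrac12(x^2-y^2). \tag{1}$$
Both $a\,xz+b\,yz$ and its image have eigenvalues $0$ and $\pm\frac12\sqrt{a^2+b^2}$, so the map is local. The image forms have a common kernel and the source forms do not, so it is not global.

For $\ell\ge3$, we treat the rotations relating two pencils of harmonics as an algebraic function of the pencil parameter. Its poles are so constrained that the problem reduces to a fixed axis, where family (b) applies. Necessity follows from the weights of a maximal torus. Both proofs are in Appendix C.

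**Order two.** The remaining distinction concerns one sign.

**Theorem 3.** *A compact group has $\kappa(G)\le2$ if and only if every local $G$-map of the form $w\mapsto-w$ is global. In particular, $\kappa(G)\le2$ whenever $-I\in G$.*

Theorems 1–3 together determine $\kappa(G)$ for all compact groups.

**Vector outputs.** For vector outputs, raising the order does not help.

**Proposition 4.** *If $G$ is a proper closed subgroup of $O(V)$, some continuous equivariant map $V^n\to V$ cannot be approximated at any order, for any choice of the $\mathrm{inv}_j$.*

These two statements are proved in Appendix D.

## 5. Applications

### 5.1 Orders of Familiar Groups

If $G$ is transitive on the unit sphere, every orthogonal map is a local $G$-map. Then $\kappa(G)=1$ only for $G=O(d)$, and $\kappa(G)=3$ exactly when $-I\notin G$. The other rows below follow from Theorems 2 and 3.

| Group and representation | $\kappa$ |
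|---|---|
| Any finite group; $O(d)$ on $\mathbb R^d$ | 1 |
| $O(3)$ on $\mathcal H_\ell$, $\ell\ne2$; $SO(3)$ on $\mathcal H_4,\mathcal H_6,\dots$ | 1 |
| $SO(2m)$, $U(m)$, $SU(2m)$, compact $Sp(m)$, in their defining representations | 2 |
| $O(3)$ on $\mathcal H_1\oplus\mathcal H_3$ | 2 |
| $O(m)$, $m\ge4$, on harmonics of one odd degree $\ell\ge3$ | 2 |
| $SO(2m+1)$ and $SU(2m+1)$, $m\ge1$, in their defining representations; $G_2$ on $\mathbb R^7$ | 3 |

The only connected compact groups with $\kappa=1$ are, up to a trivial summand, products of copies of $SO(3)$, each acting on its own $\mathcal H_\ell$ with $\ell\ge4$ even.

### 5.2 Channel-Wise Spherical Features

MACE (Batatia et al., 2022) and tensor-reduced densities (Darby et al., 2023) mix channels linearly and then couple features within a channel. Consider channels $X_\ell:\mathbb R^{n_\ell}\to\mathcal H_\ell$ for $1\le\ell\le L$, with separate mixing weights for each degree. A **channel-wise invariant** is a function $p(X_1a_1,\dots,X_La_L)$, where $a_\ell\in\mathbb R^{n_\ell}$ and $p$ is an $O(3)$-invariant polynomial on $\bigoplus_\ell\mathcal H_\ell$.

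**Corollary 5.** *Suppose $X_\ell\ne0$ for some $\ell\ne2$. If all channel-wise invariants agree on $X$ and $Y$, then $Y=gX$ for one $g\in O(3)$.*

Example (1) shows that the hypothesis is needed. The proof is in Appendix E. The degree of $p$ is unrestricted, so the corollary makes no claim about a fixed correlation order.

## 6. Conclusion

Reading one tensor at a time costs a G-RepsNet at most three tensor orders, and for compact groups we have determined the exact cost. First-order universality extends beyond finite and orthogonal groups through just two further families. These results concern expressivity: our functions $\mathrm{inv}_j$ may be expensive to evaluate. For non-compact groups, Theorem 1 covers only what invariant polynomials can approximate, and we have not determined the least order.

## A. Proof of Lemma 1

Consider the polynomials $p(Z)-p(Z')$ on $T_j\times T_j$, where $p$ ranges over homogeneous invariants of positive degree. By Hilbert's basis theorem, finitely many of them, coming from $p_1,\dots,p_s$, have the same common zeros as all of them. Choose odd positive integers $m_i$ so that the numbers $m_i\deg p_i$ are distinct, and set
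$$P_j=\sum_i p_i^{m_i},\qquad \mathrm{inv}_j=\exp P_j .$$
If $P_j(tZ)=P_j(tZ')$ for all real $t$, comparing coefficients and taking odd roots gives $p_i(Z)=p_i(Z')$ for all $i$. Thus $X\approx_kY$ if and only if $P_j(X^{\otimes j}A)=P_j(Y^{\otimes j}A)$ for all $j\le k$ and all $A$.

By the basis theorem again, finitely many pairs $(j,A)$ suffice for each $n$. A network computes the corresponding vector $\Psi(X)$ of values $\mathrm{inv}_j(X^{\otimes j}A)$. On a compact set $K$, a continuous function that is constant on the fibres of $\Psi$ factors through a continuous function on $\Psi(K)$. An MLP approximates the latter (Hornik et al., 1989).

Now let $G$ be compact and $X\approx_kY$. Then $X^{\otimes j}A$ and $Y^{\otimes j}A$ always lie in the same orbit, so any $\mathrm{inv}_j$ agrees on them. By induction over the operations, each scalar feature agrees on $X$ and $Y$, and each tensor feature takes values $X^{\otimes j}A$ and $Y^{\otimes j}A$ with the same $A$. The last assertion follows because continuous invariants separate orbits. ∎

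## B. Proof of Theorem 1

**Lemma 2.** *For every $j\ge1$, there are an odd $k_j>0$ and a nonzero real polynomial $q$ on $(\mathbb R^j)^{\otimes3}$ with $q(hZ)=\det(h)^{k_j}q(Z)$ for all $h\in GL_j$.*

*Proof.* For $j=1$, take $q(Z)=Z$, of weight three. For $j=3$, take $\epsilon_{abc}Z^{abc}$, of weight one. For $j=2$, take the determinant of the two vectors $\epsilon_{ab}Z^{abc}$ and $\epsilon_{ab}Z^{cab}$. It has weight three and is nonzero at $e_1\otimes e_2\otimes e_2+e_1\otimes e_1\otimes e_2$.

For $j\ge4$, we read the parity from a stabilizer, as in Bürgisser and Ikenmeyer (2017). A generic complex cubic form $C$ in $j\ge4$ variables is fixed only by scalar matrices (Matsumura and Monsky, 1964). It is nonsingular, so its $SL_j(\mathbb C)$-orbit is closed (Mumford et al., 1994, Proposition 4.2).

Let $\det h=-1$. The scalars fixing $C$ are cube roots of unity, so none has determinant $-1$. Hence $C$ and $hC$ lie in different closed $SL_j(\mathbb C)$-orbits, and a homogeneous invariant separates them. This invariant transforms under $GL_j$ by a power of the determinant, and the power must be odd. Identify cubic forms with symmetric tensors, compose with symmetrization, and take the real or imaginary parts of the coefficients. ∎

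Pad the inputs with zeros so that $n\ge d$. The Cauchy decomposition is
$$R=\mathbb R[V^n]=\bigoplus_\lambda R_\lambda,\qquad R_\lambda=S_\lambda(V^*)\otimes S_\lambda(\mathbb R^n),$$
where $\lambda$ runs over partitions with at most $d$ rows. The Schur modules $S_\lambda$ are absolutely irreducible and pairwise non-isomorphic. Let $\mathcal L$ be the span of the functions $X\mapsto p(X^{\otimes3}A)$ with $p\in\mathbb R[T_3]^G$. Let $\Sigma$ be the set of $\lambda$ for which $S_\lambda(V^*)$ occurs in $\mathbb R[T_3]$.

We claim that $R_\lambda^G\subseteq\mathcal L$ for $\lambda\in\Sigma$. Take a $GL(V)$-embedding $\iota:S_\lambda(V^*)\to\mathbb R[T_3]$. By Schur's lemma, the function $X\mapsto\iota(u)(X^{\otimes3}A)$ equals $u\otimes c(A)$, with $c(A)\in S_\lambda(\mathbb R^n)$ independent of $u$. Every tensor has the form $X^{\otimes3}A$, so some $c(A)$ is nonzero. The span of the $c(A)$ is $GL_n$-stable, hence is all of $S_\lambda(\mathbb R^n)$. Taking $u$ to be $G$-invariant proves the claim.

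Applied to the leading $j\times j\times j$ block of a tensor, the polynomial of Lemma 2 is a highest weight vector of weight $(k_j,\dots,k_j)$, with $j$ parts. Products of highest weight vectors are highest weight vectors. Hence the odd number $k=k_1\cdots k_d$ satisfies $k\lambda\in\Sigma$ for every $\lambda$.

The space $R_\lambda^G$ is spanned by $GL_n$-translates of its highest weight vectors. For each such translate $f$, we have $f^k\in R_{k\lambda}^G\subseteq\mathcal L$. If $X\approx_3Y$, then $f(X)^k=f(Y)^k$, and so $f(X)=f(Y)$. Lemma 1 gives the approximation statements. ∎

## C. Proof of Theorem 2

We have $X\approx_1Y$ exactly when $Ya\in GXa$ for all $a$. In that case $X$ and $Y$ have the same kernel, so the condition says that $Y=\phi X$ for a local map $\phi$. Lemma 1 now gives (1)⇔(2). Sections C.1 and C.2 prove (3)⇒(2), and Section C.3 proves the converse.

### C.1 Products, Finite Extensions and Circles

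The local-global property passes to products acting on direct sums. Indeed, if $Ya\in GXa$ for all $a$, we can apply the property to each component of $X$ and $Y$.

Let $N\le G$ be closed of finite index, and let $\phi$ be a local $G$-map on $W$. For each coset $cN$, the set $\{w:c^{-1}\phi(w)\in Nw\}$ is real algebraic. These finitely many sets cover $W$, so one equals $W$. Therefore
$$c^{-1}\phi\ \text{ is a local $N$-map for some } c\in G. \tag{2}$$
So the property passes from $N$ to $G$. For trivial $N$, this is the argument of Losik et al. (2006). It remains to treat basic groups, and family (a) is classical.

In family (b), write $V=\mathbb C^p$. The group is generated by conjugation and the maps $(z_i)\mapsto(\tau^{k_i}z_i)$ with $|\tau|=1$. By (2), we may assume that $\phi$ is local for the circle. View $z_i$ and $z_i'=z_i\circ\phi$ as complex-valued linear forms on $W$. They have equal moduli. Discard the indices where they vanish identically.

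If at most one index remains, $\phi$ is an isometry within one plane, on which the group induces all of $O(2)$. Otherwise, for remaining indices $i\ne j$,
$$(z_i'/z_i)^{k_j}=(z_j'/z_j)^{k_i}$$
as rational functions on $W\otimes\mathbb C$. If the two sides were nonconstant, their poles would have different orders. So every ratio $z_i'/z_i$ is constant. A $\tau$ that works at one point where no remaining $z_i$ vanishes therefore works on all of $W$.

The stabilizer $K_p\le O(3)$ of a point $p\in S^2$ acts on $\mathcal H_\ell$ as $O(2)$ with frequencies $1,\dots,\ell$, together with a fixed line of *zonal* harmonics. Consequently,
$$K_p\ \text{ has the local-global property on every } \mathcal H_\ell. \tag{3}$$

### C.2 Spherical Harmonics

Let $\ell\ge3$ and $m=2\ell$. We use the classical identification of $\mathcal H_\ell\otimes\mathbb C$ with binary forms of degree $m$, under which $S^2=\mathbb P^1(\mathbb C)$ and $SO(3)=PSU(2)$. The group $PGL_2(\mathbb C)$ acts by
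$$(gF)(z)=\det(g)^\ell F(g^{-1}z).$$
Here *real* means belonging to $\mathcal H_\ell$. Complex conjugation replaces the roots of a form by their antipodes, and it intertwines $h\in SL_2(\mathbb C)$ with $(h^*)^{-1}$. A form with two antipodal roots of multiplicities $\ell+k$ and $\ell-k$ has weight $\pm k$ under rotations about that axis.

We need the following fact.

**(R)** *If two real squarefree forms are related by a rotation, every element of $PGL_2(\mathbb C)$ relating them is a rotation.*

It suffices to consider the stabilizer of one of the forms in $SL_2(\mathbb C)$. This group is finite and closed under $h\mapsto h^*$. So $h^*h$ is positive definite and of finite order, and hence is the identity.

Let $\phi:W\to\mathcal H_\ell$ be a local map. By (2), assume it is local for $SO(3)$. In Steps 1–4 we take $\dim W=2$, choose a basis $F_0,F_1$, and put
$$F(s)=F_0+sF_1,\qquad F'(s)=\phi(F_0)+s\,\phi(F_1).$$
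Primes always refer to the second pencil. A *base root* is a root of all members of a pencil. The antipode of a base root is a base root. For all but finitely many $s$, the other roots are simple and the base roots have their minimal multiplicities.

**Step 1: a fixed axis suffices.** Suppose there are $p,q\in S^2$ such that, for infinitely many real $s$, some rotation takes $F(s)$ to $F'(s)$ and $p$ to $q$. Compose $\phi$ with a rotation so that $q=p$. Every $K_p$-invariant polynomial then agrees on $F(s)$ and $F'(s)$ for all $s$. By homogeneity and continuity, $\phi$ is a local $K_p$-map. By (3), it is global.

If $F$ has a multiple base root $p$, then for all but finitely many real $s$, a rotation from $F(s)$ to $F'(s)$ sends $p$ to a base root of $F'$. One of these occurs infinitely often, and we are done. The same holds with the pencils exchanged. So assume that both are squarefree for general $s$.

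**Step 2: an algebraic family of rotations.** The variety $\{(s,h):hF(s)=F'(s)\}$ projects to an infinite subset of the $s$-line. It therefore has a point over a finite extension $\mathbb K$ of $\mathbb C(s)$, that is, an element $g\in PGL_2(\mathbb K)$ with $gF=F'$. Enlarge $\mathbb K$ so that it is Galois and contains the roots $p_1,\dots,p_m$ of $F$. The roots of $F'$ are $q_i=gp_i$.

Let $C$ be the compact Riemann surface of $\mathbb K$. By (R), at all but finitely many points of $C$ over real $s$, the value of $g$ is a rotation. The same holds for any element of $PGL_2(\mathbb K)$ that fixes $F$ or $F'$.

Fix $c\in C$ over $s_0$ and put $t=s-s_0$. If $s_0=\infty$, put $t=1/s$ and multiply both pencils by $t$. In either case the forms $F(s_0)$ and $F'(s_0)=\phi F(s_0)$ are nonzero. Let $\mathcal O$ be the ring of holomorphic germs at $c$, with local coordinate $t^{1/N}$. Let $v$ be the order of vanishing, normalized by $v(t)=1$.

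Represent $g$ by a matrix over $\mathcal O$ that is nonzero at $c$, and put $e=v(\det g)$. Call $c$ a *pole* if $e>0$. An element without poles is a holomorphic map from $C$ to the affine variety $PGL_2(\mathbb C)$, so it is constant. If $g$ is constant we are done. So assume that it has a pole.

A *cluster* of a pencil is a maximal set of indices whose roots have the same value at $c$. A cluster of size at least three consists of at most one base root and $r\ge2$ other roots. After removing the base factors, the pencil has the form $P(z)+tQ(z)$ with $P,Q$ coprime. So, in a constant coordinate centred at the cluster, these $r$ roots are
$$z=\zeta\beta\,t^{1/r}+\text{higher terms},\qquad \zeta^r=1,$$
for one $\beta\ne0$. The base root, if present, is $z=0$. It follows that:

- all differences of roots in the cluster have order $1/r$;
- the leading coefficients of these differences describe a regular $r$-gon, together with its centre exactly when there is a base root.

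Call this configuration, up to similarity, the *shape* of the cluster. The shape determines $r$. A coordinate change in $GL_2(\mathcal O)$ that keeps the cluster finite multiplies the differences by units with a common value at $c$. It therefore preserves both properties.

**Step 3: the two kinds of pole.** Let $c$ be a pole. By the Smith normal form, there are coordinates $z$ on the source and $w$ on the target, obtained from elements of $GL_2(\mathcal O)$, in which $g$ is
$$w=t^e/z .$$
Let $z_i,w_i$ be the coordinates of $p_i,q_i$, allowing the values $0$ and $\infty$. Put $x_i=\min(\max(v(z_i),0),e)$.

Write $F=u\prod_i\det(\hat p_i,\cdot)$, with $\hat p_i\in\mathcal O^2$ nonzero at $c$. Then $u$ is a unit, and
$$F'=u\det(g)^{-\ell}\prod_i\det(g\hat p_i,\cdot).$$
The vector $g\hat p_i$ vanishes to order $x_i$. Since $F'(s_0)$ is finite and nonzero,
$$\sum_i x_i=\ell e=\sum_i(e-x_i). \tag{4}$$
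The set $J=\{i:v(z_i)>0\}$ is a cluster of $F$, and $J'=\{i:v(w_i)>0\}$ is a cluster of $F'$. They cover all indices. By (4), each has at least $\ell$ elements. Let $r,r'$ be their numbers of non-base roots.

*Case A: $J\cap J'\ne\emptyset$.* Then (4) gives $|J|,|J'|>\ell$. Let $\alpha=\min_{i\in J}v(z_i)$, so that $0<\alpha<e$. At most one index has $v(z_i)>\alpha$: one such index forces $1/r=\alpha$, and two would have a difference of higher order.

Thus $M=\{i:v(z_i)=\alpha\}$ has at least three elements, all in $J'$. The same argument for $J'$ shows that $e-\alpha$ is the minimum of $v(w_i)$ on $J'$, and that at most one index has $v(z_i)<\alpha$. Hence $|M|\ge m-2\ge4$.

Suppose some index has $v(z_i)>\alpha$. Let $y_j\neq0$ be the leading coefficient of $z_j$ for $j\in M$. The shape of $J$ consists of $0$ and the distinct points $y_j$. The distinct points $1/y_j$ are then part of the shape of $J'$. If $J$ had no base root, the $y_j$ would lie on a circle through $0$, and the $1/y_j$ would be collinear. This is impossible, since a shape has at most three collinear points.

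So $J$ contains a base root. Its antipode is a base root outside $J$, which gives an index with $v(z_i)<\alpha$. The argument is symmetric in the two pencils, so only two possibilities remain:

- $M$ contains all indices, and each of $F(s_0),F'(s_0)$ has a root of multiplicity $m$;
- each has a root of multiplicity $m-1$, and its antipode is the remaining root.

In both cases some rotation takes $F(s_0)$ to a multiple of $F'(s_0)$. The multiplier has modulus one, since $\phi$ is an isometry. The weight is nonzero, so a further rotation about the axis makes the multiplier one. The roots of $F(s_0)$, with multiplicity, are not antipodally symmetric, so its real and imaginary parts span $W$. Hence $\phi$ is global.

In Case A the pencil $F$ is spanned by $F(s_0)$ and its conjugate. In suitable variables it consists of the forms $(\xi\eta)^b(\lambda\xi^{m-2b}+\mu\eta^{m-2b})$, with $b\in\{0,1\}$. In particular,
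$$\text{in Case A, no member of the pencil has a root of multiplicity exactly }\ell. \tag{5}$$

*Case B: $J\cap J'=\emptyset$.* Then $|J|=|J'|=\ell$. For $i\in J$, the coordinates $1/w_i=z_i/t^e$ lie in $\mathcal O$, and their differences have order $1/r-e\ge0$. If this order were positive, $J$ would also be a cluster of $F'$, with the same shape and hence the same $r$. That would give $1/r-e=1/r$, which is false.

So $e=1/r$, and the $q_i$ with $i\in J$ have distinct values at $c$. Symmetrically, $e=1/r'$, and the $p_i$ with $i\in J'$ have distinct values. Thus $r=r'\in\{\ell-1,\ell\}$, and:

**(B)** *Each pencil has exactly one cluster with more than one element. It has size $\ell$, and $g$ maps this cluster of $F$ onto the complement of this cluster of $F'$.*

**Step 4: Case B produces a fixed axis.** Let $\sigma$ generate the stabilizer of $c$ in $\mathrm{Gal}(\mathbb K/\mathbb C(s))$. It multiplies $t^{1/r}$ by a primitive $r$th root of unity. It therefore permutes the $p_i$ by an $r$-cycle $\pi$ supported in $J$, and the $q_i$ by an $r$-cycle $\pi'$ supported in $J'$.

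Both pencils are defined over $\mathbb C(s)$, so $\gamma=g^{-1}g^\sigma$ fixes $F$. Applying $\sigma$ to $q_i=gp_i$ gives $\gamma p_{\pi(i)}=p_{\pi'(i)}$. Thus $\gamma$ permutes the roots by two disjoint $r$-cycles.

Suppose $r=\ell-1$. Then $\gamma$ fixes a base root $p_i$ of $F$, with $i\in J$. It also fixes a root $p_j$, with $j\in J'$, for which $q_j$ is a base root of $F'$. At all but finitely many points over real $s$, the element $\gamma$ is a nontrivial rotation, so $p_j$ is the antipode of $p_i$. At these points $g$ takes that constant antipode to the constant point $q_j$. Step 1 applies.

Suppose $r=\ell$. Then $\gamma^2\ne1$, since $\ell\ge3$. Apply Step 3 to $\gamma$ and to $\gamma^2$, with both pencils equal to $F$. By (5), all their poles are in Case B. A pole of $\gamma^2$ would also be a pole of $\gamma$. By (B), both elements would then exchange the large cluster at that pole with its complement, which is impossible. So $\gamma^2$ is constant.

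The same argument for $F'$ shows that $g\gamma^2g^{-1}$ is constant. Hence $g$ takes a fixed point of the constant rotation $\gamma^2$ to one of the two fixed points of the constant rotation $g\gamma^2g^{-1}$. Step 1 applies again.

**Step 5: arbitrary subspaces.** The case $\dim W\le1$ is immediate. Otherwise $W$ contains a pencil, and so contains a form $w_0$ with a simple root. This form is not zonal, so its stabilizer in $O(3)$ is finite. Only finitely many $h\in O(3)$ satisfy $hw_0=\phi(w_0)$. By Steps 1–4, on each plane through $w_0$ the map $\phi$ agrees with one of them. So $W$ is a finite union of subspaces $\{w\in W:hw=\phi(w)\}$, and one of these is $W$. This proves (3)⇒(2).

### C.3 No Other Groups Occur

Let $G$ have the local-global property. We may assume it is infinite. Let $\mathbb T$ be a maximal torus of its identity component $G^0$, with Lie algebra $\mathfrak t$. The weights of $V$ span $\mathfrak t^*$.

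**Lemma 3.** *Let $P\subset\mathfrak t^*$ be a hyperplane spanned by weights, with $P=0$ in rank one. Let $S\le\mathbb T$ be the circle whose Lie algebra $\mathfrak s$ is annihilated by $P$, and let $E=(V^S)^\perp$. Then:*

1. *$E$ is a sum of planes on which $S$ acts with distinct positive frequencies;*
2. *some $h\in G$ is the identity on $V^S$ and a reflection on each of these planes;*
3. *all weights outside $P$ are proportional.*

*Proof.* Let $\Gamma\le G$ be the pointwise stabilizer of $V^S$. The elements of $\mathfrak t$ that vanish on $V^S$ form $\mathfrak s$. Since $\Gamma^0$ is normal in the compact connected group $\mathbb T\Gamma^0$, the circle $S=(\mathbb T\cap\Gamma^0)^0$ is a maximal torus of $\Gamma^0$. In particular, $N_\Gamma(S)/S$ is finite.

Write $E=\bigoplus_{k>0}U_k$, where $U_k$ has a complex structure in which $\tau\in S$ acts by $\tau^k$. For $0\ne w\in U_k$, the map
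$$f+zw\mapsto f+\bar zw\qquad(f\in V^S,\ z\in\mathbb C)$$
is a local $S$-map. It therefore extends to some $h_w\in\Gamma$.

Consider the stabilizer of the plane $\mathbb Cw$ in $\Gamma$. Its identity component contains $S$, has rank one, and acts nontrivially on a real plane. It cannot be $SU(2)$ or $SO(3)$, so it equals $S$. Thus $h_w$ normalizes $S$. It reverses the orientation of $\mathbb Cw$, so it inverts $S$.

The elements of $\Gamma$ that invert $S$ form finitely many cosets $Sh_1,\dots,Sh_a$. Each $h_i$ preserves $U_k$ and is conjugate-linear there. Its fixed space in $U_k$ thus has real dimension at most $\dim_{\mathbb C}U_k$. Since $\tau^2h_i=\tau h_i\tau^{-1}$ and $h_ww=w$, the $S$-translates of these fixed spaces cover $U_k$. Therefore
$$2\dim_{\mathbb C}U_k\le\dim_{\mathbb C}U_k+1 .$$
This proves part 1, and any $h=h_w$ satisfies part 2.

Let $A\in\mathfrak t$. The element $hAh^{-1}\in\mathfrak g$ equals $A$ on $V^S$ and $-A$ on $E$. It commutes with $\mathfrak t$, so it lies in $\mathfrak t$. Then $A-hAh^{-1}$ lies in $\mathfrak s$ and equals $2A$ on $E$. So $\mathfrak t$ acts on $E$ through a one-dimensional algebra, which proves part 3. ∎

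Choose a basis $\lambda_1,\dots,\lambda_r$ of $\mathfrak t^*$ consisting of weights. Apply Lemma 3 to the span of the $\lambda_j$ with $j\ne i$, obtaining $S_i$, $E_i$ and $h_i$. Each nonzero weight is outside one of these hyperplanes, so it lies on one of the lines $L_i=\mathbb R\lambda_i$. Hence the $E_i$ are mutually orthogonal, and $S_i$ acts only on $E_i$. For the invariant inner product $-\mathrm{tr}(AB)$, the lines $\mathfrak s_i$ are orthogonal, and so are the $L_i$.

**Indices with $\dim E_i>2$.** We claim that every root of $\mathfrak g$ lies in $L_i$ or is orthogonal to it. Suppose a root $\alpha$ does neither. For any weight $\mu\in L_i$ with $\langle\mu,\alpha\rangle>0$, the vector $\mu-\alpha$ is a weight with a nonzero component outside $L_i$. Its $L_i$-component must then vanish. This determines $\mu$, and forces $\dim E_i=2$. The claim follows.

Thus $\mathfrak g=\mathfrak g_i\oplus\mathfrak g_i'$ as ideals, with Cartan subalgebras $\mathfrak s_i$ and $\bigoplus_{j\ne i}\mathfrak s_j$. Put $V_i=\mathfrak g_iV$, which is the $\mathfrak g_i$-module generated by $E_i$. The Cartan subalgebra of $\mathfrak g_i'$ kills $E_i$ and commutes with $\mathfrak g_i$, so it kills $V_i$. Hence all of $\mathfrak g_i'$ kills $V_i$. In particular, the spaces $V_i$ are mutually orthogonal.

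If $\mathfrak g_i=\mathfrak s_i$, then $V_i=E_i$, and $S_i$ and $h_i$ generate a basic group of type (b).

Otherwise $\mathfrak g_i\cong\mathfrak{so}(3)$. A real irreducible representation of half-integer spin repeats each frequency, and any two nontrivial representations of integer spin share a frequency. By part 1 of Lemma 3, $V_i\cong\mathcal H_\ell$ for a single $\ell\ge2$.

All automorphisms of $\mathfrak{so}(3)$ are inner and $\mathcal H_\ell$ is absolutely irreducible. So the normalizer of $\mathfrak g_i$ in $O(V_i)$ is $\pm SO(3)$. It follows that $h_i|_{V_i}=\pm R$ for a half-turn $R$ that reverses the axis of $S_i$. On the zonal line, $h_i$ is the identity and $R$ acts by $(-1)^\ell$. So the sign is $(-1)^\ell$, and $h_i$ acts as the spatial reflection $-R$. Therefore $G$ contains the image of $O(3)$, acting on $V_i$ alone.

We must have $\ell\ne2$. Otherwise some element of $G$ extends the local map (1). It carries $V_i$ to a $G^0$-irreducible subspace that meets $V_i$ nontrivially, so it preserves $V_i$. It then acts there through $\pm SO(3)$, which preserves the existence of a common kernel. This is a contradiction. We have obtained a basic group of type (c).

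**Indices with $\dim E_i=2$.** Here $S_i$ and $h_i$ generate $O(E_i)$. We merge these planes by a standard argument with reflections; compare Eaton and Perlman (1977). Call a subspace $U$ *full* if $\dim U\ge2$ and $O(U)\times\{I_{U^\perp}\}\le G$.

Distinct maximal full subspaces $U,U'$ are orthogonal. If not, choose $u\in U'$ outside $U\cup U^\perp$. The reflection along $u$ belongs to $G$, preserves $U+\mathbb Ru$, and moves $U$. So $\mathfrak g\cap\mathfrak{so}(U+\mathbb Ru)$ strictly contains $\mathfrak{so}(U)$. The quotient $\mathfrak{so}(U+\mathbb Ru)/\mathfrak{so}(U)\cong U$ is irreducible over $\mathbb R$, so $\mathfrak g$ contains $\mathfrak{so}(U+\mathbb Ru)$. Together with the reflection, this makes $U+\mathbb Ru$ full, contrary to maximality.

There are thus finitely many maximal full subspaces. The group $G^0$ preserves each of them, so each $\mathfrak{so}(U)$ is an ideal of $\mathfrak g$. Each $U$ is also orthogonal to every $V_i$ found above. Otherwise $\mathfrak{so}(U)$ acts nontrivially on the invariant subspace $V_i$, and so $U\subseteq V_i$. Then $\mathfrak g_i=\mathfrak g|_{V_i}$ contains an operator of rank two. But all its nonzero elements have rank $\dim E_i>2$.

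We have found a product of basic groups in $G$, acting on mutually orthogonal subspaces and trivially on their complement. Its Lie algebra is an ideal containing $\mathfrak t$, so it equals $\mathfrak g$. The product therefore has finite index in $G$. ∎

## D. Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3.* Suppose $w\mapsto-w$ is local but not global on $W$, and let $X$ span $W$. Since $(-X)^{\otimes2}=X^{\otimes2}$, we have $X\approx_2-X$. These inputs lie in different orbits, so $\kappa(G)>2$.

Conversely, assume the sign condition and let $X\approx_2Y$. Then $Y=\phi X$ for a local map $\phi$ on $W=\operatorname{im}X$. In an orthonormal basis of $W$, let $B\in W\otimes W$ have matrix $I+N$, where $N$ is a single nilpotent Jordan block. Since $B=X^{\otimes2}A$ for some $A$, there is $g\in G$ such that the isometry $\psi=g^{-1}\phi$ satisfies $\psi^{\otimes2}B=B$.

The range of $B$ is $W$, so $\psi W=W$. Thus $\psi$ is an orthogonal matrix that commutes with $N$. Such a matrix is triangular with constant diagonal, so $\psi=\pm I$. If $\psi=I$, we are done. If $\psi=-I$, it is a local map of the stated form and is global by assumption. In both cases $Y\in GX$. ∎

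The same method gives a short proof of $\kappa(G)\le3$ for compact groups, using only Kronecker cubes. Replace $B$ by $\sum_i i\,e_i^{\otimes3}$, for an orthonormal basis $(e_i)$ of $W$. Contracting this tensor with itself over two indices gives $\sum_i i^2e_i^{\otimes2}$. So an isometry fixing it sends each $e_i$ to $\pm e_i$, and the cubes force every sign to be positive.

*Proof of Proposition 4.* Every vector feature lies in the span of the inputs. Reflections generate $O(V)$, so the reflection in some hyperplane $W$ is missing from $G$. A tuple $X$ spanning $W$ then has trivial stabilizer. Choose $u\notin W$ and set $h(gX)=gu$. Extend $h$ continuously from this compact orbit, and average the extension equivariantly over $G$. The resulting map has $h(X)=u$, while every network output at $X$ lies in $W$. ∎

## E. Proof of Corollary 5

The hypothesis gives a degree-preserving local $O(3)$-map $\phi$ on $\bigoplus_\ell\operatorname{im}X_\ell$, with $Y=\phi X$. Let $W_1,\dots,W_s$ be the nonzero summands. If $s=1$, Theorem 2 applies. So let $s\ge2$.

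We show by induction on $j$ that $\phi$ is global on
$$W_1\oplus\dots\oplus W_j\oplus\mathbb Rb_{j+1}\oplus\dots\oplus\mathbb Rb_s$$
for all choices of nonzero $b_i\in W_i$. For $j=0$, use an element taking $\sum_i b_i$ to its image. It matches each component because it preserves degrees.

For the inductive step, fix $b_{j+2},\dots,b_s$ and put
$$B=W_1\oplus\dots\oplus W_j\oplus\mathbb Rb_{j+2}\oplus\dots\oplus\mathbb Rb_s .$$
This space is nonzero because $s\ge2$. After composing with a group element, assume that $\phi$ is the identity on $B$. By the induction hypothesis, $\phi|_{W_{j+1}}$ is a local map for the pointwise stabilizer $\Gamma\le O(3)$ of $B$.

Either $\Gamma$ is finite, or its identity component is a circle of rotations about an axis $p$. In the second case $B$ consists of sums of zonal harmonics, so $\Gamma$ contains $K_p$ with finite index. By (2) and (3), $\phi|_{W_{j+1}}$ is the restriction of one element of $\Gamma$. That element also fixes $B$, which completes the induction. ∎
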